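# Stopping Rules Make Equilibria Shallow: What a Residual Can Certify in Implicit Neural Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks are described as infinitely deep, but inference ends once the update residual is small. For SheafDEQ, whose restriction maps change with the state, this residual is also the main empirical evidence of convergence. This suggests a question: how deep can an equilibrium be if one residual tolerance is reliable on graphs of every size? We answer it for every continuous message-passing update on bounded-degree graphs, without assuming contractivity, monotonicity, or convergence of the iteration. If the residual certifies the *state*, then the equilibrium is a uniform limit of finite-depth networks. For finite feature sets, these models compute exactly what contractions compute. If the residual certifies only the *prediction*, then one depth-$r$ network reproduces that prediction on all but an $O(1/r)$ fraction of the nodes of every graph, and this rate is optimal. The tolerance is responsible for both limits: an adaptive sheaf can decide reachability exactly while converging to a unique equilibrium from every positive state, even under bounded staleness.

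## 1 Introduction

An implicit graph neural network (GNN) returns a solution of
$$H^\star=\mathcal T(H^\star;X,G),$$
usually computed by iterating $\mathcal T$ (Scarselli et al., 2009a; Gu et al., 2020). Because no number of layers is fixed in advance, such models are natural candidates for tasks that need distant information.

However, the usual way of making the iteration converge also limits its reach. Under a contraction, influence decays geometrically with distance (Liu et al., 2022). One may hope to avoid this through richer updates or different convergence arguments. SheafDEQ (Bourgerie et al., 2026) is a particularly flexible candidate, since it infers signed, matrix-valued edge maps from the current state at every step.

Bourgerie et al. assess their model through three diagnostics: the largest nodewise update residual, the state discrepancy, and the prediction discrepancy. Only the residual can be measured without a reference solution. They also observe that accuracy can persist before the state has settled. We ask what follows if the residual controls either of the other two quantities, with a tolerance independent of the graph. The two cases have different answers.

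Our contributions are:

- We prove that certifying the state forces finite depth at every node. For finite feature sets, requiring contractivity then loses no expressive power.
- We prove that certifying the prediction forces depth $r$ outside an $O(1/r)$ fraction of the nodes, and give a matching example.
- We show that uniqueness, global convergence, and robustness to staleness together imply neither conclusion.

Section 2 gives the setting and earlier work. Section 3 states the results, and Appendix A proves them.

## 2 Background and Related Work

**Local rules.** Fix $D\ge2$ and a compact set $\mathcal X$ of node features. Let $\mathcal G$ contain all finite simple graphs, connected or not, with features in $\mathcal X$ and degrees in $\{1,\dots,D\}$. The *label* of $v$ is $\ell_v=(X_v,\deg v)$. Node states lie in a compact convex set $K\subset\mathbb R^p$, and $\|\cdot\|$ is the maximum norm.

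The *star* of $v$ in a state $H\in K^V$ consists of $(\ell_v,H_v)$ and the multiset of pairs $(\ell_u,H_u)$ over its neighbours. A *local rule* is a continuous map $f$ from stars to $K$. It defines
$$\mathcal T(H)_v=f(\text{star of }v),\qquad \operatorname{res}(H)=\max_v\|\mathcal T(H)_v-H_v\|.$$
The term at $v$ is the residual of its star, and a star is *exact* if this term vanishes. By Brouwer's theorem, every graph has at least one equilibrium.

A *bounded-staleness execution* updates each node at least once in every $s_{\rm upd}$ slots. A node reads its own current state and neighbour states at most $\tau_{\max}$ slots old. A rule is *convergent* if every graph has a unique equilibrium and every such execution tends to it, for all initial states and all finite $s_{\rm upd},\tau_{\max}$.

**Adaptive sheaf equilibria.** SheafDEQ has node states $H_v\in\mathbb R_{++}^{d\times q}$ and update
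$$\mathcal T(H)=\tanh\!\big((I-\Delta_{\mathcal F(H)})(I\otimes W_1)HW_2\big)+\beta\mathbf 1+B(X),\qquad \beta>1,\quad B\ge0.$$
Each edge is stored in both directions. For a stored edge $u\to v$, two nonvanishing generators read the row-normalized endpoint states and return restriction maps $S$ at $u$ and $R$ at $v$, normalized to Frobenius norm one. This edge contributes $S^\top S$, $R^\top R$, $-S^\top R$, $-R^\top S$ to the $uu$, $vv$, $uv$, $vu$ blocks of the Laplacian. Dividing each block $(a,b)$ by $\sqrt{\deg a\deg b}$ gives $\Delta_{\mathcal F(H)}$. We omit the optional edge features.

For all weights, this is a local rule on $K=[\beta-1,\beta+1+\max B]^{dq}$. On this box, the relative residual of Bourgerie et al. equals ours up to constant factors. Our two theorems therefore cover their MLP generators. Our constructions allow arbitrary continuous generators and let $B$ read the degree.

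We do not use their Theorem 3.2, which asserts contraction for arbitrary weights following Sittoni and Tudisco (2024). It needs further hypotheses. On one edge, take $d=1$, unit restriction maps, $W_1=1$, $W_2=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $B=0$. Giving both nodes the state $(\beta+t,\beta-t)$ yields an equilibrium for each of the three solutions of $t=\tanh 2t$. This makes checks based on the residual all the more relevant.

**Finite depth.** Put $\operatorname{col}_0(v)=\ell_v$, and let $\operatorname{col}_{r+1}(v)$ consist of $\ell_v$ and the multiset of the neighbours' colours $\operatorname{col}_r$. The colour $\operatorname{col}_r(v)$ carries the same information as the labelled radius-$r$ ball of the universal cover at $v$ (see Krebs and Verbitsky, 2015). A *depth-$r$ function* is a function of this colour. These are the outputs of $r$ unrestricted message-passing layers.

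**Relation to prior work.** The closest range bound is that of Liu et al. (2022), who show that influence in contractive implicit GNNs falls below the solver tolerance within a bounded distance. Bianchi (2026) and Wang et al. (2026) also use contraction to relate equilibria to finite unrollings. A uniform contraction in the maximum norm satisfies our hypothesis, but our hypothesis says nothing about the dynamics, so unrolling is unavailable.

In the opposite direction, Rosenbluth and Grohe (2025) show that recurrent GNNs given the graph size compute all computable colour-invariant functions. Bollen and Vansummeren (2026) express the graded modal $\mu$-calculus with networks that stop at an exact fixed point. Both works prescribe the initial state. Our results show what changes when stopping must be reliable from every initial state.

After rounding, a low-residual state is a constant-size locally checkable proof in the sense of Göös and Suomela (2016), without identifiers. Our proofs borrow three further ideas. Building finite graphs from balanced star counts follows Bowen (2003) and Elek (2010). Summing an antisymmetric flow is the mass-transport principle (Aldous and Lyons, 2007). Replacing subgraphs by others with the same boundary behaviour resembles the tree surgery of Chang and Pettie (2019).

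| Property required on all of $\mathcal G$ | Nodes that depth $r$ may fail to approximate |
|---|---|
| Uniform contraction (known) | none, for large $r$ |
| Residual certifies the state (Theorem 3.1) | none, for large $r$ |
| Residual certifies the prediction (Theorem 3.3, Proposition 3.4) | a $\Theta(1/r)$ fraction |
| Convergence alone (Proposition 3.5) | a constant fraction |

*Table 1: Guarantees and the depth they permit.*

## 3 Residual certificates for adaptive equilibria

Section 3.1 defines two forms of certification, and Sections 3.2 and 3.3 determine their consequences. Section 3.4 separates both from convergence.

### 3.1 Graph-independent tolerances

A rule *certifies its state* if for every $\varepsilon>0$ there is $\delta>0$ such that, on every $G\in\mathcal G$,
$$\operatorname{res}(H),\operatorname{res}(H')\le\delta\quad\Longrightarrow\quad\|H-H'\|\le\varepsilon .$$
The equilibrium $H^\star(G)$ is then unique. The dependence of $\delta$ on $\varepsilon$ is arbitrary.

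Let $y:K\to\mathbb R$ be any readout, possibly discontinuous, and fix $\varepsilon\ge0$. The rule *certifies $y$ to accuracy $\varepsilon$* if there is $\delta>0$ such that, on every $G\in\mathcal G$,
$$\operatorname{res}(H),\operatorname{res}(H')\le\delta\quad\Longrightarrow\quad\max_v|y(H_v)-y(H'_v)|\le\varepsilon .$$
Classification corresponds to integer-valued $y$ and $\varepsilon=0$.

Both definitions range over all states. This is necessary for a stopping test that is valid from every initialization, because any low-residual state could be the initial one.

### 3.2 Certifying the state

Take the radius-$r$ ball of the universal cover of $G$ at $v$. Replace each missing neighbour on its boundary by a leaf with a fixed label. Call the resulting rooted tree $\widehat T_r(G,v)$. It belongs to $\mathcal G$ and depends only on $\operatorname{col}_r(v)$.

**Theorem 3.1 (State certification forces finite depth).** *Suppose that a local rule certifies its state. For every $\varepsilon>0$ there is $r$ such that, for all $G\in\mathcal G$ and all nodes $v$,*
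$$\big\|H^\star_v(G)-H^\star_{\rm root}\big(\widehat T_r(G,v)\big)\big\|\le\varepsilon .$$

The proof is in Appendix A.2. We first show that cutting one edge has little effect far away. These effects cannot simply be added, because the boundary of a ball may contain exponentially many edges. Instead, we change all boundary branches simultaneously, in a number of stages that does not depend on the radius. Placing successive stages on successive spheres then gives one low-residual state that compares the two equilibria.

**Corollary 3.2 (Contractions suffice).** *Let $\mathcal X$ be finite, and let $\chi$ assign a real number to each node of each graph in $\mathcal G$. The following are equivalent.*

1. *$\chi$ is a continuous readout of the equilibrium of a rule that certifies its state.*
2. *$\chi$ is a uniform limit of finite-depth functions.*
3. *$\chi$ is a continuous readout of the equilibrium of a rule on $[0,1]$ that is a $\frac12$-contraction on every graph.*
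4. *$\chi$ is a continuous readout of the equilibrium of a convergent SheafDEQ that certifies its state.*

Adaptive propagation may make a function easier to learn or cheaper to represent. While the residual controls the state, however, it adds no function beyond those available to contractions with continuous readouts.

### 3.3 Certifying the prediction

Certifying a prediction is much weaker. The rule may have many equilibria, and its iteration may fail to converge.

**Theorem 3.3 (Prediction certification forces finite depth at most nodes).** *Suppose that a local rule certifies $y$ to accuracy $\varepsilon\ge0$. There are a constant $C$ and depth-$r$ functions $g_r$, $r\ge1$, such that for every $G\in\mathcal G$ and every equilibrium $H^\star$ on $G$,*
$$\#\{v:|y(H^\star_v)-g_r(v)|>2\varepsilon\}\le \frac{C}{r}\,|V| .$$

Neither $C$ nor $g_r$ depends on the graph. The proof, in Appendix A.3, charges prediction errors to orthogonal increments of colour refinement.

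For an application, consider the Sums benchmark of Solodova et al. (2025), thresholded so that each node must report the majority bit of its chain. Take the two chains $0^{3n}1^{2n}$ and $0^{2n}1^{3n}$. Apart from $O(r)$ nodes, only two colours occur, and each occurs at least $2n-O(r)$ times with each answer. Every depth-$r$ function therefore fails on a fraction $2/5-o(1)$ as $n\to\infty$. Hence no SheafDEQ that certifies its predicted classes on $\mathcal G$ solves this task on all chains.

**Proposition 3.4 (The rate is optimal).** *There is a SheafDEQ on a finite feature set that certifies a binary readout to accuracy $0$ and has the following property. For each $r$, there is a graph on which every depth-$r$ function disagrees with its prediction on at least a $1/(2r+4)$ fraction of the nodes.*

Thus a certified prediction can depend on arbitrarily distant features, but only at a small fraction of the nodes.

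### 3.4 Convergence without a certificate

**Proposition 3.5 (Convergence permits unbounded depth).** *For $\mathcal X=\{0,1\}$ there is a convergent SheafDEQ with a continuous readout whose equilibrium value at $v$ is $1$ if the component of $v$ contains a node with feature $1$, and $0$ otherwise.*

Take two long cycles of equal length, with one marked node in total. Every depth-$r$ function then fails on almost half the nodes. This model has all three qualitative guarantees sought by Bourgerie et al., yet by Theorem 3.3 no fixed tolerance certifies its thresholded output. Appendices A.4 and A.5 prove Corollary 3.2 and both propositions.

## 4 Conclusion

A graph-independent residual tolerance limits the depth of an equilibrium, however its propagation adapts. Certifying the state gives finite depth at every node. Certifying the prediction leaves an exceptional fraction of order $1/r$. A model that is nonlocal at many nodes must therefore tighten its tolerance as graphs grow, restrict its initial states, or restrict its graphs.

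Our results assume bounded degree and certification on all of $\mathcal G$, and the proofs give large constants. The constructions use continuous generators, and we do not claim exact realizations by finite MLPs. The example in Proposition 3.4 has several equilibria on some cycles. Whether the rate $1/r$ improves for convergent rules remains open.

## A Additional theory and proofs

### A.1 A flow certificate

A set $\mathcal B\subset K\times K$ is *excluded at tolerance $\delta$* if no graph in $\mathcal G$ has states $H,H'$ of residual at most $\delta$ and a node $v$ with $(H_v,H'_v)\in\mathcal B$.

Given $\delta$, choose rounding maps from labels to a finite set of labels $\Lambda_0$, preserving degrees, and from $K$ to a finite set $K_0\subset K$. By uniform continuity, we may choose them so fine that an exact star has residual at most $\delta$ after its states, or both its states and labels, are rounded.

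A *joint star* has a centre $\alpha=(\ell,x,x')\in\Lambda_0\times K_0^2$ and neighbours $\alpha_1,\dots,\alpha_k$ in the same set, where $k$ is the degree in $\ell$. Keeping either the first or the second state at every node gives two ordinary stars. The joint star is *valid* if both have residual at most $\delta$, and *bad* if $(x,x')\in\mathcal B$.

**Lemma A.1 (Disagreement emits flow).** *If $\mathcal B$ is excluded at tolerance $\delta$, there is a function $\psi(\alpha,\alpha')=-\psi(\alpha',\alpha)$ such that every valid joint star $J$ satisfies*
$$\sum_{i=1}^k\psi(\alpha,\alpha_i)\ge\mathbf 1[J\text{ is bad}].\tag{1}$$

*Proof.* Let $b_J=\sum_i(\mathbf e_{(\alpha,\alpha_i)}-\mathbf e_{(\alpha_i,\alpha)})$. It suffices to find $\varphi$ with $\langle\varphi,b_J\rangle\ge\mathbf 1[J\text{ is bad}]$ for all valid $J$, and then set $\psi(\alpha,\alpha')=\varphi(\alpha,\alpha')-\varphi(\alpha',\alpha)$.

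If there is no such $\varphi$, Farkas' lemma gives weights $n_J\ge0$ with $\sum_Jn_Jb_J=0$ and $n_J>0$ for some bad $J$. The coefficients are integers, so we may take all $n_J$ to be even integers.

Create $n_J$ vertices for each $J$, with half-edges of types $(\alpha,\alpha_i)$. Types $(\alpha,\alpha')$ and $(\alpha',\alpha)$ occur equally often, and each type $(\alpha,\alpha)$ occurs an even number of times. Pairing opposite half-edges gives a multigraph in which each vertex sees its prescribed joint star.

Orient its edges and number them $1,\dots,M$. Lift edge $i=(v,u)$ to the edges $\{(v,j),(u,j+i)\}$, $j\in\mathbb Z_{2M+1}$. This cover is simple, since $\pm1,\dots,\pm M$ are distinct nonzero residues. It carries two states of residual at most $\delta$ and has a bad node, a contradiction. ∎

### A.2 Proof of Theorem 3.1

Assume that the rule certifies its state. Call a state a *$\theta$-patchwork* if each of its stars can separately be made exact by moving the states in that star by at most $\theta$. By uniform continuity, for every $\varepsilon>0$ there is $\theta(\varepsilon)\in(0,\varepsilon]$ such that, on every graph,
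$$\text{each }\theta(\varepsilon)\text{-patchwork is within }\varepsilon\text{ of the equilibrium}.\tag{2}$$

To *cut* an edge, delete it and attach a new leaf with the fixed label to each endpoint. Existing labels do not change.

**Lemma A.2 (One cut has bounded range).** *For every $\eta>0$ there is $L\ge2$ with the following property. If $G'$ is obtained from $G$ by cutting $\{a,b\}$, then $\|H^\star_v(G)-H^\star_v(G')\|\le\eta$ whenever $\operatorname{dist}_G(v,\{a,b\})\ge L$.*

*Proof.* Write $H,H'$ for the two equilibria. Put $\theta=\theta(\eta)$ and
$$U=\{v\in V(G):\|H_v-H'_v\|>\theta\}.$$
The set $\mathcal B=\{\|x-x'\|>\theta/2\}$ is excluded at some tolerance. Apply Lemma A.1 with a rounding that moves states by at most $\theta/4$.

Every $v\in V(G)\setminus\{a,b\}$ has a valid rounded joint star, which is bad if $v\in U$. Sum (1) over these nodes. All edge terms cancel except those leading to $a$ or $b$. Hence
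$$|U|\le M:=2+\lceil2D\|\psi\|\rceil ,$$
a bound independent of $G$. Set $L=2M$.

Let $v$ be at distance at least $L$ from $\{a,b\}$. If $v\notin U$, we are done. Otherwise, let $Z$ be the set of nodes reachable from $v$ inside $U$ by jumps of length at most two. Every node of $Z$ is within $2(M-1)$ of $v$, and so at distance at least two from $\{a,b\}$.

Define $H''$ on $G$ to equal $H'$ on $Z$ and $H$ elsewhere. A star that misses $Z$ is exact. A star that meets $Z$ is not centred at $a$ or $b$ and contains no node of $U\setminus Z$. It is therefore within $\theta$ of its exact star under $H'$. Thus $H''$ is a $\theta$-patchwork, and (2) gives $\|H'_v-H_v\|\le\eta$. ∎

A *branch* is a finite labelled graph with a root that lacks one of the neighbours specified by its label. All other degrees agree with their labels. A branch is attached to the rest of a graph by a single edge at its root.

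**Lemma A.3 (Any neighbour can be replaced by a branch).** *Let $\eta>0$, let $H=H^\star(G)$, and let $a\sim b$. There is a branch carrying states, with root data $(\ell_b,H_b)$, whose stars are all within $\eta$ of exact stars once it is attached to a node with data $(\ell_a,H_a)$.*

*Proof.* Take $L$ from Lemma A.2. Finite graphs have finite covers of arbitrarily large girth, by residual finiteness of free groups, and equilibria lift to covers. We may therefore assume that $G$ has girth at least $2L+2$.

Cut $\{a,b\}$ to obtain $G'$, with equilibrium $H'$. Let $h(u)=\operatorname{dist}_{G'}(a,u)$, so that $h(b)\ge2L+1$. Remove the new leaf at $b$ and root the result at $b$. Give $u$ the state $H'_u$ if $h(u)<L$, and $H_u$ otherwise.

A node with $h(u)\in\{L,L+1\}$ is at distance at least $L$ from $\{a,b\}$ in $G$, so its two candidate states differ by at most $\eta$. Each star whose centre has $h\le L$ is therefore within $\eta$ of its star under $H'$. After attachment, every other star equals its star under $H$ in $G$. ∎

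For a branch $A$ with root $b$ and a label $\ell$, define the *signature* $\operatorname{sig}_\ell(A)\subset K^2$. It is the set of pairs $(H^\star_a,H^\star_b)$ over all graphs in which $A$ is attached to a node $a$ with label $\ell$. Let $d_{\rm H}$ denote Hausdorff distance.

**Lemma A.4 (Many cuts take boundedly many stages).** *For every $\eta>0$, with $L$ as in Lemma A.2, there is $N$ with the following property. Suppose that $A'$ results from a branch $A$ by cutting any number of edges at distance at least $L$ from its root. For each $\ell$ there are branches $A=A_0,\dots,A_N=A'$ with the same root label such that*
$$d_{\rm H}\big(\operatorname{sig}_\ell(A_j),\operatorname{sig}_\ell(A_{j+1})\big)\le\eta\qquad(0\le j<N).$$

*Proof.* Make the cuts one at a time. Lemma A.2 applies in every graph to which the branch is attached, so each cut moves the signature by at most $\eta$.

Partition $K^2$ into $m$ cells of diameter at most $\eta$, and classify signatures by the cells they meet. There are at most $2^m$ classes, each of Hausdorff diameter at most $\eta$. Traverse the sequence of branches by jumping to the last member of the current class and then taking one step. No class is entered twice, so at most $N=2^{m+1}$ moves are needed. Repeat the last branch if necessary. ∎

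*Completion of the proof of Theorem 3.1.* Put $\theta=\theta(\varepsilon/2)$ and $\eta=\theta(\theta)/2$. Take $L,N$ from Lemmas A.2 and A.4 for this $\eta$, and set $r=N+L+2$. Fix $(G,v)$, and let $T_k$ be the radius-$k$ ball of its universal cover, with root $o$.

*Step 1: unroll the graph.* For each edge of the universal cover leaving $T_r$, attach a fresh branch supplied by Lemma A.3. Call the resulting graph $G_0$. The lifted equilibrium on $T_r$ and the branch states form an $\eta$-patchwork. By (2),
$$\|H^\star_o(G_0)-H^\star_v(G)\|\le\theta\le\varepsilon/2.\tag{3}$$

*Step 2: truncate all branches in parallel.* Regard $G_0$ as $T_{N+1}$ with one branch rooted at each node of depth $N+2$. In each such branch, the edges leaving $T_r$ are at distance $L$ from the root. Apply Lemma A.4 to the cutting of all these edges, with $\ell$ the label of the branch's parent.

Let $G_j$ use the $j$th stage of every branch, and write $H^j=H^\star(G_j)$. All the $G_j$ contain $T_{N+1}$, and the component of $o$ in $G_N$ is $\widehat T_r(G,v)$.

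Consider an edge $\{a,b\}$ attaching a branch $A_j$ to $T_{N+1}$. The pair $(H^j_a,H^j_b)$ belongs to its signature. Hence some graph with $A_{j+1}$ attached to a node labelled $\ell_a$ has an equilibrium whose pair on the attaching edge is within $2\eta$ of $(H^j_a,H^j_b)$. Copy that equilibrium onto $A_{j+1}$.

Do this independently for every branch, and keep $H^j$ on $T_{N+1}$. Each resulting star is within $2\eta$ of the exact star from which its centre was copied. This is a $2\eta$-patchwork on $G_{j+1}$, so (2) gives
$$\|H^{j+1}_u-H^j_u\|\le\theta\qquad\text{for all }u\in T_{N+1}.\tag{4}$$

*Step 3: place the stages on spheres.* On $G_N$, give each node $u$ of depth $j\le N$ the state $H^j_u$. Give every other node its state under $H^N$. By (4), a star centred at depth $j\le N$ is within $\theta$ of its exact star under $H^j$. All other stars are exact.

This state is a $\theta$-patchwork with root value $H^0_o$. Therefore $\|H^0_o-H^N_o\|\le\varepsilon/2$ by (2). Together with (3), this proves the theorem. ∎

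### A.3 Proof of Theorem 3.3

Apply Lemma A.1 to $\mathcal B=\{(x,x'):|y(x)-y(x')|>\varepsilon\}$. Choose one equilibrium on each connected graph and round its states to obtain $x\in K_0^V$. Use these choices componentwise on other graphs.

Since $\operatorname{res}(x)\le\delta$, every equilibrium satisfies $|y(H^\star_v)-y(x_v)|\le\varepsilon$. It therefore suffices to approximate $y(x_v)$ within $\varepsilon$. For the rest of the proof, labels are rounded and colours are computed from the rounded labels.

*Step 1: bound disagreement at one depth.* Fix a graph with $n$ nodes. Let $[v]_r$ be the set of nodes with the same depth-$r$ colour as $v$, and put
$$a_r=\sum_v\frac{\#\{v'\in[v]_r:(x_v,x_{v'})\in\mathcal B\}}{|[v]_r|}.$$

Consider the Euclidean space of functions on directed edges $(v,u)$. Define two orthogonal projections on it:

- $E_r$ projects onto functions of $(\operatorname{col}_r(v),\operatorname{col}_r(u))$.
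- $E'_r$ projects onto functions of $(\operatorname{col}_{r+1}(v),\operatorname{col}_r(u))$.

Each matrix averages over classes of edges. Their ranges are nested, so $E_r\preceq E'_r\preceq E_{r+1}$. Define also the matrix
$$\Omega_{(v,u),(v',u')}=\psi\big((\ell_v,x_v,x_{v'}),(\ell_u,x_u,x_{u'})\big).$$

If $v'\in[v]_{r+1}$, there are bijections from the neighbours of $v$ to those of $v'$ that preserve $\operatorname{col}_r$. Each gives a valid joint star. Choose one uniformly. If $v$ has $m$ neighbours coloured like $u$, then $u$ is sent to each eligible $u'$ with probability $1/m$.

The corresponding entry of $E'_r$ is exactly $1/(m\,|[v]_{r+1}|)$. Averaging (1) over the bijection and over $v'$, and summing over $v$, therefore gives
$$a_{r+1}\le\langle E'_r,\Omega\rangle ,$$
where the bracket is the entrywise inner product.

*Step 2: sum over depths.* Reversing both directed edges preserves $E_r$ and negates $\Omega$. Hence $\langle E_r,\Omega\rangle=0$, and
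$$\sum_{r=1}^Ra_r\le\langle\Pi,\Omega\rangle,\qquad\Pi=\sum_{r=0}^{R-1}(E'_r-E_r).$$
By nesting, the summands of $\Pi$ project onto mutually orthogonal subspaces. Thus $\Pi$ is itself an orthogonal projection.

A directed edge has one of $k=(|\Lambda_0||K_0|)^2$ types $(\ell_v,x_v,\ell_u,x_u)$, and each entry of $\Omega$ depends only on the two types involved. Writing $\mathbf 1_t$ for the indicator of type $t$, we obtain
$$\langle\Pi,\Omega\rangle\le\|\psi\|\sum_{t,t'}|\mathbf 1_t^\top\Pi\mathbf 1_{t'}|\le\|\psi\|\Big(\sum_t\|\mathbf 1_t\|_2\Big)^2\le\|\psi\|\,kDn=:C_0n .$$

Consequently, $a_r\le C_0n/R$ for some $r\le R$. In each depth-$r$ colour class, predict $y(x_{v'})$ for a representative $v'$ with the fewest disagreements. This is a depth-$R$ function whose error exceeds $\varepsilon$ at no more than $a_r$ nodes.

*Step 3: use one predictor for all graphs.* There are finitely many maps from rounded depth-$R$ colours to $y(K_0)$. For each graph, record the vector of their error fractions. Disjoint unions realize every rational convex combination of these vectors, so their closure is compact and convex. By Step 2, each vector in this closure has a coordinate at most $C_0/R$.

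The minimax theorem now gives a distribution over predictors whose expected error fraction is at most $C_0/R$ on every graph. For each colour, let $g_R$ be a median of the random prediction. If $g_R(v)$ is more than $\varepsilon$ from $y(x_v)$, so is the random prediction with probability at least $1/2$. Thus $g_R$ has error fraction at most $2C_0/R$ on every graph. ∎

### A.4 Realizing local rules by adaptive sheaves

Call a rule *forgetful* if, on each graph, all bounded-staleness executions indexed by $t\in\mathbb Z$ are constant and equal to the same state.

A forgetful rule is convergent. Indeed, shift a forward execution by times $t_k\to\infty$. The states eventually lie in a compact set, and each slot has finitely many choices of updates and delays. A diagonal subsequence therefore converges to a two-sided execution. Hence the forward execution has only the prescribed limit point. Every equilibrium is itself a two-sided execution, which gives uniqueness.

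**Lemma A.5 (Sheaf realization).** *Let $\mathcal X$ be finite, let $\beta>1$, and let $f$ be a local rule on $K\subset[-1,1]^p$. There are a SheafDEQ with $q=2$ and a continuous nodewise decoder that maps its equilibria onto those of $f$. The SheafDEQ inherits forgetfulness, state certification, and certification of a readout composed with the decoder.*

*Proof.* Extend $f$ and its readout to the cube by nearest-point projection onto $K$. This preserves all three properties.

*A two-stage rule.* Let $\phi(\ell,x)$ list the monomials of degree at most $D$ in $x$ and the one-hot vector of $\ell$. Its mean over a multiset of known size at most $D$ determines that multiset (see Maron et al., 2019). By compactness and Tietze's theorem,
$$f(\text{star of }v)=\tilde f\big(\ell_v,x_v,\operatorname{mean}_{u\sim v}\phi(\ell_u,x_u)\big)$$
for a continuous $\tilde f$ with values in the cube. Consider the rule
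$$x_v\leftarrow\tilde f(\ell_v,x_v,s_v),\qquad s_v\leftarrow\operatorname{mean}_{u\sim v}\phi(\ell_u,x_u).\tag{5}$$

Its equilibria correspond to those of $f$. If (5) has small residual, then $s$ is close to the displayed mean and $x$ has small residual for $f$, uniformly over graphs. Both forms of certification therefore pass to (5). In a two-sided execution of (5), $x$ executes $f$ with delays at most $\tau_{\max}+s_{\rm upd}$. Forgetfulness passes as well.

*The sheaf.* Take $d=2+\dim x+\dim s$ and $\kappa=\beta/\sqrt{Dd}$. Index stalk coordinates from $0$ and channels by $1,2$. Number the labels by distinct positive integers $i(\ell)$. Let $B$ place $i(\ell_v)$ in row $1$, channel $2$, and zero elsewhere. Call $H_v$ *clean* if its two columns are
$$\beta\mathbf 1\qquad\text{and}\qquad\beta\mathbf 1+\big(0,\ i(\ell_v),\ \tanh\kappa x_v,\ \tanh\kappa s_v\big),$$
with all entries of $x_v,s_v$ in $[-1,1]$.

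Row normalization preserves the ratio of the two channels, so a normalized clean state determines $(\ell_v,x_v,s_v)$ continuously. Tietze's theorem extends the decoder $H_v\mapsto x_v$. It also gives two continuous functions:

- $\hat d\in[1,D]$, a function of normalized row $1$, which equals the degree when that row is clean.
- $M(H_u,H_v)\in\{0\}^2\times[-1,1]^{d-2}$, a function of the normalized states, which equals $(0,0,\tilde f(\ell_v,x_v,s_v),\phi(\ell_u,x_u))$ on clean pairs.

For the stored edge $u\to v$, set
$$m_{uv}=\frac\kappa\beta\sqrt{\hat d_u/\hat d_v}\,M(H_u,H_v),\qquad S=e_0e_0^\top,\qquad R=e_0m_{uv}^\top+\sqrt{1-\|m_{uv}\|_2^2}\;e_1e_1^\top .$$
Then $\|m_{uv}\|_2\le1$, both maps have Frobenius norm one, $Re_0=0$, and $R^\top e_0=m_{uv}$.

Choose $W_1=e_0e_0^\top$ and $W_2=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The first channel of the propagation vanishes. In the second, the diagonal Laplacian term cancels the identity, leaving
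$$\sum_{u\sim v}\frac{(H_u)_{0,1}}{\sqrt{\deg u\deg v}}\,m_{uv}.$$
On clean states this equals $\kappa\operatorname{mean}_{u\sim v}M(H_u,H_v)$, so the SheafDEQ performs exactly (5).

Every update makes the first column and rows $0,1$ clean. If those entries are clean in its inputs, its whole output is clean. Thus equilibria and two-sided executions are clean. By uniform continuity, the same two observations show that a state of small residual is uniformly close to a clean state of small residual. All three properties therefore pass from (5) to the SheafDEQ. ∎

### A.5 Proofs of the remaining statements

*Proof of Corollary 3.2.* Theorem 3.1 and uniform continuity of the readout give $1\Rightarrow2$. A $\frac12$-contraction satisfies $\|H-H^\star\|\le2\operatorname{res}(H)$. It is also forgetful, since the supremum of the error over a two-sided execution is at most half of itself. Lemma A.5 thus gives $3\Rightarrow4$, and $4\Rightarrow1$ is immediate.

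For $2\Rightarrow3$ we encode colours by real numbers, in the spirit of Scarselli et al. (2009b). Number the finitely many depth-$r$ colours by $\iota_r\in\{0,\dots,N_r-1\}$. Choose positive weights with $N_0w_0\le1/2$ and $N_{r+1}w_{r+1}\le w_r/8$, and put
$$c(v)=\sum_{r\ge0}w_r\,\iota_r(\operatorname{col}_r(v))\in[0,1].$$
If two nodes have the same colours through depth $r$, their codes differ by at most $w_r/7$. If their colours first differ at depth $r$, their codes differ by at least $6w_r/7$.

Take two nodes with the same label and list their neighbours in any order. If the first disagreement between corresponding neighbours occurs at depth $r$, the two centres agree through depth $r$. For each label, the map from neighbour codes to the centre's code is therefore well defined, symmetric, and $\frac12$-Lipschitz.

Denote this map by $F$. Extend it by McShane's formula $z\mapsto\inf_{z'}\{F(z')+\frac12\|z-z'\|\}$ and clip to $[0,1]$. This gives a symmetric $\frac12$-contraction with equilibrium $c$. Under condition 2, $\chi$ is a uniformly continuous function of the code, so it extends to a continuous readout on $[0,1]$. ∎

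*Proof of Proposition 3.4.* Give each node a phase $j_v\in\mathbb Z_3$ and a bit $b_v$. Call a neighbour $u$ a *predecessor* of $v$ if $j_u=j_v-1$. Let $\sigma(t)$ be $3t-1$ clipped to $[0,1]$. On $[0,1]^2$, use the rule
$$x_v\leftarrow\mathbf 1[\deg v\le2]\,\max\Big(b_v,\ \max_{u\text{ predecessor}}\sigma(x_u)\Big),\qquad o_v\leftarrow\mathbf 1[\deg v=1]\,\sigma(x_v),$$
where an empty maximum is $0$. The readout is $\mathbf 1[o_v>1/2]$.

Consider a state of residual at most $1/4$. Every node other than a leaf predicts $0$. From a leaf, follow predecessors until a node has degree at least three or has no predecessor. The walk cannot backtrack, because no two nodes precede each other. It therefore follows a path and terminates.

At the last node, the update of $x$ is a bit determined by the graph. The map $\sigma$ recovers a bit from any value within $1/4$ of it. Induction back along the path shows that the leaf's prediction is also determined by the graph. The readout is thus certified to accuracy $0$.

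Now take two paths with $r+2$ nodes each and phases $0,1,2,\dots$ modulo $3$. Set all bits to zero except at the first node of one path. The two last nodes have the same depth-$r$ colour and different predictions. Every depth-$r$ function fails on at least one of these $2r+4$ nodes. Lemma A.5 supplies the SheafDEQ. ∎

*Proof of Proposition 3.5.* Use states $(c_v,z_v)$ with $c_v\in[0,1]$ and $z_v$ in the closed complex unit disc. Let $\omega=e^{\mathrm i}$, which is not a root of unity. Update
$$c_v\leftarrow\max\Big(X_v,\ \tfrac12\max_{u\sim v}c_u\Big).$$
To update $z_v$, first replace it by $t_vz_v$, where
$$t_v=\min\Big(1,\ \max\Big(X_v,\ \max_{u\sim v}\frac{\operatorname{Re}(\omega z_u\bar z_v)}{|z_v|^2}\Big)\Big)$$
and the product is $0$ if $z_v=0$. Then move towards $\zeta(c_v)=e^{-\mathrm i\log_2c_v}$ by distance $c_v$, stopping if that point is reached. No move is made if $c_v=0$. The rule is continuous, because $|t_vz_v|\le|z_v|$ and the move has length at most $c_v$.

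Consider a two-sided execution. The update of $c$ is a contraction, so $c_v\equiv2^{-k(v)}$, where $k(v)\le\infty$ is the distance to a node with feature $1$.

On a component containing such a node, we show by induction on $k(v)$ that $z_v\equiv\zeta(c_v)=\omega^{k(v)}$. If $k(v)=0$, then $t_v=1$. Otherwise some neighbour has $\omega z_u\equiv\zeta(c_v)$, so $t_v$ is at least the minimizer of the convex function $t\mapsto|tz_v-\zeta(c_v)|$ on $[0,1]$. In both cases, scaling by $t_v$ does not increase the distance to $\zeta(c_v)$. Each update therefore reduces this distance by at least $c_v>0$, or to zero. Every time is preceded by infinitely many updates, so the distance is always zero.

On any other component, $c\equiv0$ and each $z_v$ moves inwards along a fixed ray. The limit $z^-$ as time tends to $-\infty$ exists, and it is an equilibrium by continuity. Suppose that it is nonzero, and choose $v$ with maximal $|z^-_v|$. Then $t_v=1$, which forces $\omega z^-_u=z^-_v$ for some neighbour $u$. This neighbour also has maximal modulus. Repeating the argument in the finite graph gives $\omega^j=1$ for some $j\ge1$, a contradiction. Hence $z^-=0$, and so $z\equiv0$.

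The rule is therefore forgetful, and $|z_v|$ is the required readout. Lemma A.5 completes the proof. ∎
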